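# Polynomial Rank Bounds for MAX-CUT in the LS\* Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $LS_*$ hierarchy strengthens the lift and project method of Lovász and Schrijver by allowing any two derived inequalities to be multiplied. Worah showed that the triangle relaxation of MAX-CUT keeps integrality gap $2-\varepsilon$ for $\Omega(\log n)$ rounds of $LS_*$. We raise this to $n^{\gamma(\varepsilon)}$ rounds for some $\gamma(\varepsilon)>0$, and we note that the exponent must tend to zero with $\varepsilon$. The bound follows from a simulation that holds on every graph: up to a factor $1-\varepsilon$ in value, $r$ rounds of $LS_*$ on this relaxation are no stronger than $(r/\varepsilon)^{O(1)}$ rounds of Sherali-Adams. The earlier, exact simulation needs exponentially many rounds. Our simulation extends to Boolean 2-CSPs without hard constraints.

## 1 Introduction

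The hierarchies of Lovász and Schrijver ($LS$) [10] and of Sherali and Adams ($SA$) [16] tighten a linear relaxation of a 0-1 program by multiplying its constraints with $x_i$ and $1-x_i$. Lovász and Schrijver also proposed multiplying arbitrary pairs of valid inequalities. Iterating this step gives the $LS_*$ hierarchy, formalized as a proof system by Grigoriev, Hirsch and Pasechnik [6]. Its static counterpart $SA_*$, defined by Worah [17], uses products of the initial constraints.

The extra freedom can help a great deal. The pigeonhole principle has linear $SA$ rank [4] but logarithmic $LS_*$ rank [17], because every round can double the number of initial constraints in a product. It is natural to ask whether the same speedup occurs in approximating MAX-CUT. Charikar, Makarychev and Makarychev [3] proved that the gap $2-\varepsilon$ survives polynomially many rounds of $SA$. Worah [17, Theorem 6.5] deduced that it survives $\Omega(\log n)$ rounds of $LS_*$, which to our knowledge is the best previous bound. We show that there is no exponential speedup for this problem.

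**Results and Techniques:** The table compares the bounds for the triangle relaxation. In each entry $\gamma$ is a positive constant depending on $\varepsilon$.

| | $SA$ [3] | $SA_*$ [17] | $LS_*$ [17] | $LS_*$ (here) |
|---|---|---|---|---|
| Rounds with gap $2-\varepsilon$ | $n^{\gamma}$ | $n^{\gamma}$ | $\Omega(\log n)$ | $n^{\gamma}$ |
| Size of an LP as strong as $r$ rounds | $n^{O(r)}$ | $n^{O(r)}$ | $n^{O(2^r)}$ | $n^{(r/\varepsilon)^{O(1)}}$, up to a factor $1-\varepsilon$ |

Let $M_{n,s}$ be the polytope defined by all inequalities that are valid for cuts and involve at most $s$ of the $n$ vertices. The triangle relaxation is $M_{n,3}$. Write $N_*^r$ for $r$ rounds of $LS_*$, and $SA_{n,k}$ for the Sherali-Adams relaxation given by consistent distributions on sets of $k$ vertices.

**Theorem 6.3.** *There is an absolute constant $C$ such that for all $3\le s\le r$, $0<\varepsilon\le\frac12$ and $k\ge(r/\varepsilon)^C$,*
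$$(1-\varepsilon)\,SA_{n,k}+\tfrac{\varepsilon}{2}\mathbf 1\ \subseteq\ N_*^r(M_{n,s}).$$

**Theorem 6.4.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for infinitely many $n$, some $n$-vertex graph has MAX-CUT integrality gap at least $2-\varepsilon$ after $\lfloor n^\gamma\rfloor$ rounds of $LS_*$ on $M_{n,s}$, for every $3\le s\le n^\gamma$.*

We view a derived inequality as a nonnegative quadratic on $\{\pm1\}^n$. The main step shows that after $r$ rounds the absolute values of its coefficients sum to at most $r^{O(1)}$ times its mean, regardless of $n$. The reason is that the quartic terms of the products must cancel in every round. Hence, on average, only one factor of a product can be large, and the analysis can follow a single path through the derivation. Once the coefficients are controlled, conditioning makes an $SA$ solution almost multiplicative, and a small shrinking of the solution removes the remaining error.

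Section 2 fixes notation, and Section 3 recalls known bounds and recasts $LS_*$ on the cube. Section 4 puts derivations into a normal form, and Section 5 bounds their coefficients. Section 6 proves the simulation and its consequences. Section 7 lists open problems.

## 2 Preliminaries and definitions

MAX-CUT is written with a variable $x_{ij}$ for every pair of vertices, and the objective is the sum of $x_{ij}$ over the edges. The integrality gap is the relaxed optimum divided by the true optimum. A point belongs to $M_{n,s}$ when its restriction to each set of at most $s$ vertices is a convex combination of cuts. For $s=3$ this is the relaxation of [17, Definition 6.3].

**Definition 2.1** ([10, 6]). For a polytope $M$ in the unit cube, $N_*(M)$ is defined by the inequalities $h\ge0$, where $h$ is affine and
$$h=\sum_a f_ag_a+\sum_i c_i(x_i^2-x_i). \tag{2.1}$$
Here the $f_a,g_a$ are affine and nonnegative on $M$, the $c_i$ are real, and $i$ runs over the coordinates.

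We identify a function on $\{\pm1\}^n$ with its multilinear polynomial $P=\sum_SP_Su^S$. This also defines $P$ at real points. If $P\ge0$ on $\{\pm1\}^n$, then $P\ge0$ on $[-1,1]^n$. Expectations $\mathbb E$ and norms $\|\cdot\|_p$ refer to the uniform measure, and
$$[P]:=\sum_S|P_S|.$$
A *quadratic* has degree at most two. We write it as $f=\mathbb Ef+\sum_if_iu_i+\sum_{i<j}f_{ij}u_iu_j$, with $f_{ji}=f_{ij}$ and $f_{ii}=0$.

For a partial assignment $\sigma$ of $|\sigma|$ variables, $1_\sigma$ is its indicator and $P_\sigma$ is the restriction of $P$, regarded as a function on the same cube. All constants hidden in $O(\cdot)$ are absolute.

**Definition 2.2.** A linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $k$ is **$k$-local** if $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P\ge0$ for every nonnegative $P$ depending on at most $k$ variables. The set $SA_{n,k}$ consists of the vectors $x_{ij}=\tilde{\mathbb E}[(1-u_iu_j)/2]$ with $\tilde{\mathbb E}$ $k$-local.

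Such a functional is the same thing as a family of locally consistent distributions, as used in [3, 17]. If $p\ge0$ depends on $j$ variables and $\tilde{\mathbb E}p>0$, then $P\mapsto\tilde{\mathbb E}[pP]/\tilde{\mathbb E}p$ is $(k-j)$-local. For $p=1_\sigma$ we denote it by $\tilde{\mathbb E}[P\mid\sigma]$.

We use hypercontractivity [12, Theorems 9.21 and 9.22]: if $\deg P\le d$ and $p\ge2$, then
$$\|P\|_p\le(p-1)^{d/2}\|P\|_2,\qquad \|P\|_2\le e^d\|P\|_1. \tag{2.2}$$
By the Paley-Zygmund inequality, it follows that every quadratic $P$ satisfies
$$\Pr\big[\,|P|\ge\tfrac12\|P\|_2\,\big]\ge\tfrac1{144}. \tag{2.3}$$
Also, if $G\ge0$ has degree at most $D$, where $D\ge1$, and $\deg P\le d$, then
$$\mathbb E[G|P|]\le e\,(2D)^{d/2}\,\|P\|_2\,\mathbb EG. \tag{2.4}$$
To see this, apply Hölder's inequality with $p=2D$ and its conjugate $p'$. By interpolation and (2.2), $\|G\|_{p'}\le\|G\|_1^{1-1/D}\|G\|_2^{1/D}\le e\,\mathbb EG$.

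## 3 The LS\* hierarchy

### 3.1 Known rank bounds

We use the following two results about $SA$.

**Theorem 3.1** ([3]). *For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for infinitely many $n$, some $n$-vertex graph has gap at least $2-\varepsilon$ over $SA_{n,\lfloor n^{\gamma_0}\rfloor}$.*

**Theorem 3.2** ([7, Theorem 1.1]). *For every $\alpha>0$ there is $\varepsilon'>0$ such that, for large $n$, every $n$-vertex graph has gap at most $2-\varepsilon'$ over $SA_{n,\lceil n^\alpha\rceil}$.*

Worah obtains his bound from Theorem 3.1 by simulating $r$ rounds of $LS_*$ with $2^r-1$ rounds of $SA_*$. The resulting linear program has size $n^{O(2^r)}$, so applying the general LP lower bounds of [8] to it again gives only a logarithmic bound.

Linear bounds are known for ordinary $LS$, applied to a relaxation with variables only for vertices and edges [15]. Communication complexity gives polynomial $LS_*$ rank bounds for certain CNF formulas [2, 5].

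### 3.2 Derivations on the cube

Fix $n$ and an integer $r\ge3$.

**Definition 3.3.** Let $Q_0$ consist of the sums of nonnegative quadratics that each depend on at most $r$ variables. Let $Q_{t+1}$ consist of the quadratics that agree on $\{\pm1\}^n$ with a finite sum $\sum_af_ag_a$, where $f_a,g_a\in Q_t$.

These are increasing convex cones of nonnegative functions. By induction, each is closed under restrictions and under changing the signs of variables.

**Observation 3.4.** *Let $3\le s\le r$. If an affine function is nonnegative on $N_*^t(M_{n,s})$, then the substitution $x_{ij}=(1-u_iu_j)/2$ sends it into $Q_t$.*

*Proof.* For $t=0$ this is Farkas' lemma. The affine functions of the form (2.1) make up a polyhedral cone containing $1$. The polytope they define contains all cuts, so it is nonempty, and by Farkas' lemma every inequality valid for it has the form (2.1). The substitution sends $x_{ij}^2-x_{ij}$ to zero, and induction finishes the proof. ∎

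## 4 A normal form for products

Our error terms will be proportional to $\mathbb Ef\cdot\mathbb Eg$, whereas a derivation only controls $\mathbb E[fg]$. The latter can be much smaller, as $(1+u_1)(1-u_1)$ shows. In this section we prove that fixing a few variables removes the discrepancy.

The argument is a quantitative relative of the one used by Kothari, Kovacs-Deak, Wang and Yang [9] for rational degree. It combines the Nisan-Smolensky idea of querying a hitting set for the top monomials with Markov's inequality, as in [11]. The first lemma is proved in Appendix A.

**Lemma 4.1.** *Let $d\in\{1,2\}$ and $N\ge2$. Give the $d$-subsets of $[n]$ nonnegative weights, and let $w(B)$ be the total weight of those contained in $B$. There are disjoint, possibly empty, sets $B_1,\dots,B_N$ and a set $J$ with $|J|\le3N$ such that $w([n]\setminus J)\le72N^7\min_jw(B_j)$.*

**Lemma 4.2.** *Let $d\in\{1,2\}$ and $D\ge2$. Let $\deg P\le d$, and let $G\ge0$ have degree at most $D$. There is a set $J$ of $O(D^2)$ variables such that the sum $P^\circ$ of the degree-$d$ terms of $P$ avoiding $J$ satisfies*
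$$\|P^\circ\|_2\,\mathbb EG\le D^{O(1)}\,\mathbb E[G|P|].$$

*Proof.* Apply Lemma 4.1 with weights $P_S^2$ and $N=288D^2$, and put $a=\min_jw(B_j)$. Let $\phi$ be the indicator of $|P|\ge\sqrt a/2$, and let $E_j$ be the operator that averages over the variables in $B_j$. Fixing the variables outside $B_j$ leaves the degree-$d$ terms inside $B_j$ unchanged. Hence (2.3) gives $E_j\phi\ge1/144$ at every point.

Consider
$$p(\xi)=\mathbb E\Big[G\cdot\prod_{j=1}^N\big((1-\xi)I+\xi E_j\big)\phi\Big].$$
On $[0,1]$ it takes values in $[0,\mathbb EG]$. The operator in this expression is self-adjoint and multiplies $u^S$ by $(1-\xi)^b$, where $b\le|S|$ is the number of blocks meeting $S$. Thus $\deg p\le D$, and Markov's inequality for polynomials gives
$$D^2\,\mathbb EG\ge p'(0)\ge N\big(\tfrac1{144}\mathbb EG-\mathbb E[G\phi]\big).$$
So $\mathbb E[G\phi]\ge\mathbb EG/288$, and therefore $\mathbb E[G|P|]\ge\sqrt a\,\mathbb EG/576$. Since $\|P^\circ\|_2^2\le72N^7a$, the lemma follows. ∎

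**Lemma 4.3.** *For $D\ge2$ there is $A(D)\le D^{O(1)}$ with the following property. For every nonnegative quadratic $f$ and nonnegative $G$ of degree at most $D$, some decision tree of depth at most $A(D)$ satisfies*
$$\mathbb E_\tau\big[\mathbb Ef_\tau\cdot\mathbb EG_\tau\big]\le A(D)\,\mathbb E[fG],$$
*where $\tau$ is the leaf reached by a uniform input.*

*Proof.* Apply Lemma 4.2 to $f$ with $d=2$, obtaining $J$ and $q=f^\circ$. Together with (2.4), it gives
$$\|q\|_2\,\mathbb EG\le D^{O(1)}\mathbb E[fG],\qquad \mathbb E[G|f-q|]\le D^{O(1)}\mathbb E[fG]. \tag{4.1}$$
Query $J$. For each outcome $\rho$, the function $(f-q)_\rho$ is affine. Apply Lemma 4.2 to it and $G_\rho$ with $d=1$. This gives a set $J_\rho$ and a linear form $\ell^\rho$ with
$$\|\ell^\rho\|_2\,\mathbb EG_\rho\le D^{O(1)}\mathbb E\big[G_\rho|(f-q)_\rho|\big]. \tag{4.2}$$
Query $J_\rho$ and stop.

Let $q^\rho$ be the sum of the terms of $q$ not contained in $J_\rho$, so that $\|q^\rho\|_2\le\|q\|_2$. On a leaf $\tau$ extending $\rho$ we have $f-\mathbb Ef_\tau=\ell^\rho+q^\rho$. By (2.4),
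$$\mathbb E_\tau[\mathbb Ef_\tau\,\mathbb EG_\tau]\le\mathbb E[fG]+O(D)\,\mathbb E_\rho\big[(\|\ell^\rho\|_2+\|q\|_2)\,\mathbb EG_\rho\big].$$
Now apply (4.2) and (4.1). ∎

**Corollary 4.4.** *There is an absolute constant $m$ such that every $h\in Q_{t+1}$ can be written as*
$$h=\sum_a\omega_a\,1_{\sigma_a}f_ag_a,\qquad\omega_a>0,\qquad\sum_a\omega_a=O(\mathbb Eh). \tag{4.3}$$
*Here $|\sigma_a|\le m$, and $f_a,g_a\in Q_t$ have mean $1$ and do not involve the variables of $\sigma_a$.*

*Proof.* Split each product as $fg=\sum_\tau1_\tau f_\tau g_\tau$ using Lemma 4.3 with $D=2$. Every leaf has probability at least $2^{-A(2)}$, so $\sum_\tau\mathbb Ef_\tau\,\mathbb Eg_\tau=O(\mathbb E[fg])$. Discard the zero terms and normalize the others. ∎

## 5 Upper bounds on the coefficients of derived inequalities

Let
$$K=\sup\{\|f\|_\infty/\mathbb Ef:\ 0\ne f\in Q_r\}.$$
Clearly $1\le K\le2^n$. We first prove $K\le r^{O(1)}\sqrt K$, and then pass from the supremum norm to $[\,\cdot\,]$. Part (c) below is a form of Littlewood's classical mixed-norm inequality.

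**Lemma 5.1.** *If $f\in Q_r$ and $\mathbb Ef=1$, then*

*(a) $\sum_i|f_i|\le2\sqrt K$, and $\sum_j|f_{ij}|\le2\sqrt K$ for each $i$;*

*(b) $|\sum_{i,j}f_{ij}y_iy'_j|\le2K$ for all $y,y'\in[-1,1]^n$;*

*(c) $\sum_i\|\partial_if\|_2=O(K)$ and $\sum_i(\sum_j|f_{ij}|)^2=O(K^2)$.*

*Proof.* The degree-two part $q(y)=\frac12(f(y)+f(-y))-1$ lies in $[-1,K-1]$ on $[-1,1]^n$.

(a) Evaluating $f$ at $y_i=-\operatorname{sign}(f_i)/\sqrt K$ gives $0\le2-\sum_i|f_i|/\sqrt K$. For the second claim, apply this bound, scaled by the mean, to the restrictions $u_i=\pm1$. Their means are $1\pm f_i$, and their linear coefficients are $f_j\pm f_{ij}$ for $j\ne i$.

(b) The sum equals $2q(\frac{y+y'}2)-2q(\frac{y-y'}2)$.

(c) By (2.2) and (b),
$$\sum_j\Big(\sum_if_{ij}^2\Big)^{1/2}\le e\,\mathbb E\sum_j\Big|\sum_if_{ij}u_i\Big|\le2eK.$$
With (a), this gives the first claim. By Minkowski's inequality, the left side is at least $\big(\sum_i(\sum_j|f_{ij}|)^2\big)^{1/2}$, which gives the second. ∎

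For a quadratic $f$, put $W(f)=\sum_{i<j}f_{ij}$. Then
$$f(\mathbf 1)+f(-\mathbf 1)=2\,\mathbb Ef+2W(f). \tag{5.1}$$
The next lemma uses the cancellation of quartic terms to show that $W(h)$ is essentially inherited from one factor of each product.

**Lemma 5.2.** *Let $t<r$ and $h\in Q_{t+1}$. Order the factors in (4.3) so that $W(f_a)\ge W(g_a)$. Then*
$$\Delta:=W(h)-\sum_a\omega_aW(f_a)\,1_{\sigma_a}g_a\quad\text{satisfies}\quad\|\Delta\|_2=O(\sqrt K)\,\mathbb Eh.$$

*Proof.* Consider one term $1_\sigma fg$. Put $\alpha=\sqrt{W(f)+5}$ and $\beta=\sqrt{W(g)+5}$. By (5.1), $2\le\beta\le\alpha=O(\sqrt K)$. Write
$$f(u+\xi\mathbf 1)=f(u)+\xi f'(u)+\xi^2W(f),$$
where $f'(u)=\sum_if_i+\sum_jR_j(f)u_j$ and $R_j(f)=\sum_if_{ij}$.

For $u\in\{\pm1\}^n$, the points $u/2\pm\mathbf 1/\alpha$ lie in $[-1,1]^n$. Nonnegativity of $f$ there gives $|f'(u/2)|\le\alpha(f(u/2)+1)$, and so $\mathbb E|f'(u/2)|\le2\alpha$. By (2.2), both $\|f'\|_2$ and $(\sum_jR_j(f)^2)^{1/2}$ are $O(\alpha)$. Also by (2.2), $\|f\|_2$ and $\sum_j\|\partial_jf\|_2^2$ are $O(1)$. The same bounds hold for $g$, with $\beta$ in place of $\alpha$.

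Let $P$ be the multilinear polynomial of $fg$. Expanding $f$ and $g$ about $b$, and averaging over independent signs with mean $b$, gives the polynomial identity
$$P(b)=f(b)g(b)+\sum_j(1-b_j^2)\,\partial_jf(b)\,\partial_jg(b)+\sum_{i<j}(1-b_i^2)(1-b_j^2)f_{ij}g_{ij}.$$
Set $b=u+\xi\mathbf 1$ with $u\in\{\pm1\}^n$. Then $1-b_j^2=-\xi(2u_j+\xi)$ and $\partial_jf(b)=\partial_jf(u)+\xi R_j(f)$.

We bound the coefficient of each power of $\xi$ in the $L^1$ norm over $u$. By Cauchy-Schwarz, the two sums contribute nothing to $\xi^0$, $O(1)$ to $\xi^1$, $O(\alpha)$ to $\xi^2$, and $O(\alpha\beta)$ to $\xi^3$ and $\xi^4$. Adding $f(b)g(b)$, the coefficients of $\xi^0,\dots,\xi^4$ in $P(u+\xi\mathbf 1)$ are
$$O(1),\qquad O(\alpha),\qquad W(f)g+O(\alpha\beta),\qquad O(\alpha^2\beta),\qquad\alpha^2\beta^2+O(\alpha^2).$$

The product $1_\sigma P$ is already multilinear, and the coefficients of $1_\sigma(u+\xi\mathbf 1)$ are $O(1)$ pointwise. Hence the coefficients of $\xi^2$ and $\xi^4$ in $(1_\sigma P)(u+\xi\mathbf 1)$ are, respectively,
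$$W(f)1_\sigma g+O(\alpha\beta)\qquad\text{and}\qquad\alpha^2\beta^2\,1_\sigma+O(\alpha^2\beta).$$

Now sum over $a$. The coefficient of $\xi^4$ in $h(u+\xi\mathbf 1)$ is zero, and $\mathbb E1_{\sigma_a}\ge2^{-m}$. Taking expectations,
$$\sum_a\omega_a\alpha_a^2\beta_a^2\le O(1)\sum_a\omega_a\alpha_a^2\beta_a\le O(1)\Big(\sum_a\omega_a\alpha_a^2\beta_a^2\Big)^{1/2}\Big(\sum_a\omega_a\alpha_a^2\Big)^{1/2}.$$
Thus $\sum_a\omega_a\alpha_a^2\beta_a^2=O(K)\,\mathbb Eh$. The coefficient of $\xi^2$ in $h(u+\xi\mathbf 1)$ is $W(h)$, so Cauchy-Schwarz gives
$$\|\Delta\|_1\le O(1)\sum_a\omega_a\alpha_a\beta_a=O(\sqrt K)\,\mathbb Eh.$$
Since $\deg\Delta\le m+2$, (2.2) gives the same bound for $\|\Delta\|_2$. ∎

**Theorem 5.3.** $K\le r^{O(1)}$.

*Proof.* Put $D=r(m+2)$ and $A=A(D)$. Let $\Gamma=r^{C_1}\sqrt K$, where $C_1$ is a sufficiently large absolute constant. We show by induction on $t\le r$ that
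$$W(h)\,\mathbb EG\le\Gamma\big(tA\,\mathbb E[Gh]+\mathbb Eh\,\mathbb EG\big) \tag{5.2}$$
for all $h\in Q_t$ and all $G\ge0$ of degree at most $(r-t)(m+2)$.

For a nonnegative quadratic in $r$ variables, Cauchy-Schwarz and (2.2) give
$$\sum_{i<j}|h_{ij}|\le e^2r\,\mathbb Eh. \tag{5.3}$$
This bound is preserved by sums, so it holds on $Q_0$ and settles the case $t=0$.

Let $h\in Q_{t+1}$, and let $G\ge0$ have degree at most $(r-t-1)(m+2)$. In the notation of Lemma 5.2, put $G_a=G\,1_{\sigma_a}g_a$. It is nonnegative of degree at most $(r-t)(m+2)$, and $\mathbb EG_a=O(r)\,\mathbb EG$ by (2.4). Applying (2.4) to $\Delta$ gives
$$W(h)\,\mathbb EG\le\sum_a\omega_aW(f_a)\,\mathbb EG_a+r^{O(1)}\sqrt K\,\mathbb Eh\,\mathbb EG.$$

Take the tree of Lemma 4.3 for $f_a$ and $G_a$. Each leaf $\tau$ fixes at most $A$ variables, so $W(f_a)\le W(f_{a,\tau})+2A\sqrt K$ by Lemma 5.1(a). Apply (5.2) to $f_{a,\tau}$ and $G_{a,\tau}$, and average over $\tau$:
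$$\begin{aligned}W(f_a)\,\mathbb EG_a&\le\Gamma\big(tA\,\mathbb E[G_af_a]+\mathbb E_\tau[\mathbb Ef_{a,\tau}\,\mathbb EG_{a,\tau}]\big)+2A\sqrt K\,\mathbb EG_a\\&\le\Gamma(t+1)A\,\mathbb E[G_af_a]+r^{O(1)}\sqrt K\,\mathbb EG.\end{aligned}$$
Since $\sum_a\omega_aG_af_a=Gh$ and $\sum_a\omega_a=O(\mathbb Eh)$, we get
$$W(h)\,\mathbb EG\le\Gamma(t+1)A\,\mathbb E[Gh]+r^{O(1)}\sqrt K\,\mathbb Eh\,\mathbb EG.$$
The last exponent depends on neither $C_1$ nor $t$. Choosing $C_1$ at least this large completes the induction.

Taking $t=r$ and $G=1$ gives $W(h)\le r^{O(1)}\sqrt K\,\mathbb Eh$. By (5.1), the same bound holds for $h(\mathbf 1)$, and by sign changes it holds for every value of $h$. So $K\le r^{O(1)}\sqrt K$, and the theorem follows because $K$ is finite. ∎

**Theorem 5.4.** *Every $h\in Q_r$ satisfies $[h]\le r^{O(1)}\,\mathbb Eh$.*

*Proof.* Lemma 5.1(a) and Theorem 5.3 handle the linear terms. Suppose that $t<r$, $L\ge1$, and $\sum_{i<j}|f_{ij}|\le L\,\mathbb Ef$ for all $f\in Q_t$. We show that the same holds on $Q_{t+1}$ with $L+O(K^2)\sqrt L$ in place of $L$. Then $\sqrt L$ grows by $O(K^2)$ per round, and the theorem follows from (5.3) and Theorem 5.3.

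Let $h\in Q_{t+1}$. Put $\delta=1/L$, $z_{ij}=-\delta\operatorname{sign}(h_{ij})$ and $z(f)=\sum_{i<j}z_{ij}f_{ij}$. Following Wick's formula for Gaussian moments, define a linear functional on multilinear polynomials by
$$Z(u^S)=\sum_{\pi}\ \prod_{\{i,j\}\in\pi}z_{ij},$$
where $\pi$ runs over the perfect matchings of $S$. In particular $Z(1)=1$, and $Z(h)=\mathbb Eh-\delta\sum_{i<j}|h_{ij}|$. It therefore suffices to prove that each term of (4.3) satisfies
$$Z(1_\sigma fg)\ge-O(K^2\sqrt\delta). \tag{5.4}$$

Let $q,q'$ be the degree-two parts of $f,g$. In the expansion of $fg$, the pairs of monomials sharing a variable have total absolute coefficient at most
$$\sum_i\Big(|f_i|+\sum_j|f_{ij}|\Big)\Big(|g_i|+\sum_j|g_{ij}|\Big)=O(K^2),$$
by Lemma 5.1. Hence
$$fg=U+q+q'+P_3+P_4,$$
where $U$ is a quadratic with $[U]=O(K^2)$, and $P_3,P_4$ are homogeneous of degrees $3,4$ with $[P_3]\le4\sqrt KL$ and $[P_4]\le L^2$.

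In particular, the degree-$j$ part of $fg$ has coefficient norm $O(K^2L^{\lfloor j/2\rfloor})$. Multiplying one of its monomials by a nonconstant monomial of $1_\sigma$ gives a monomial on which $|Z|=O(\delta^{\lfloor j/2\rfloor+1})$. Therefore
$$Z(1_\sigma fg)=2^{-|\sigma|}Z(fg)+O(K^2\delta). \tag{5.5}$$

In $Z(P_4)$, the matchings that keep the pair from $f$ together contribute $z(f)z(g)+O(K^2\delta^2)$. The other matchings contribute
$$\sum_{k<l}g_{kl}\sum_{i,j\notin\{k,l\}}f_{ij}z_{ik}z_{jl},$$
whose absolute value is at most $L\cdot2K\delta^2=2K\delta$ by Lemma 5.1(b). Also $Z(P_3)=0$ and $Z(U)=\mathbb E[fg]+O(K^2\delta)$. Since $\mathbb Ef=\mathbb Eg=1$, we conclude that
$$Z(fg)=\mathbb E\big[(f+z(f))(g+z(g))\big]+O(K^2\delta). \tag{5.6}$$

Let $J=\{i:\|\partial_if\|_2+\|\partial_ig\|_2>\sqrt\delta\}$, and let $\tau$ be a uniform assignment to $J$. By Lemma 5.1(c), $|J|=O(K/\sqrt\delta)$ and
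$$\mathbb E_\tau\operatorname{Var}f_\tau\le\sum_{i\notin J}\|\partial_if\|_2^2=O(K\sqrt\delta),$$
and likewise for $g$. So the expectation in (5.6) equals $\mathbb E_\tau[XY]+O(K\sqrt\delta)$, where $X=\mathbb Ef_\tau+z(f)$ and $Y=\mathbb Eg_\tau+z(g)$.

Since $f_\tau\in Q_t$, we have $|z(f_\tau)|\le\mathbb Ef_\tau$. Lemma 5.1(a) gives
$$|z(f)-z(f_\tau)|\le\kappa:=2\sqrt K\,|J|\,\delta=O(K^2\sqrt\delta).$$
Thus $X\ge-\kappa$. Also $\mathbb E_\tau|X|\le2$, because $|z(f)|\le1$. The same bounds hold for $Y$. It follows that $XY\ge-\kappa(|X|+|Y|)$, and so $\mathbb E_\tau[XY]\ge-4\kappa$. With (5.5) and (5.6), this proves (5.4). ∎

We also need derived inequalities to have slack in the interior of the cube.

**Lemma 5.5.** *If $h\in Q_r$, $0<p<1$ and $\|b\|_\infty\le1-p$, then $h(b)\ge p^2\,\mathbb Eh/(3K)$.*

*Proof.* Choose $\sigma$ by treating the variables independently. Leave $u_i$ free with probability $p$, and otherwise fix it to a random sign of mean $b_i/(1-p)$. For $y\in[-1,1]^n$,
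$$0\le h(b+py)=\mathbb E_\sigma h_\sigma(y)\le K\,\mathbb E_\sigma h_\sigma(0)=Kh(b).$$
So the univariate quadratic $H(\xi)=h(b-\xi pb)$ lies in $[0,Kh(b)]$ at $\xi=-1,0,1$. Interpolation gives $H(\xi)\le3\xi^2Kh(b)$ for $\xi\ge1$. Finally, $H(1/p)=h(0)=\mathbb Eh$. ∎

## 6 MAX-CUT and related bounds

We begin with a version of the conditioning lemma of Barak, Raghavendra and Steurer [1] and of Raghavendra and Tan [14]. Sums over assignments omit those of probability zero.

**Lemma 6.1.** *Let $T\ge1$ be an integer, let $F$ be $(2T+4)$-local, and let $f,g$ be quadratics. There is a set $J$ with $|J|\le2T$ such that*
$$F[fg]\ge\sum_{\tau\in\{\pm1\}^J}F[1_\tau]\,F[f\mid\tau]\,F[g\mid\tau]-\frac{[f]\,[g]}{\sqrt T}.$$

*Proof.* Put $V(J)=\sum_\tau F[1_\tau]F[f\mid\tau]^2$, which lies between $0$ and $[f]^2$. Start with $J=\emptyset$. As long as adding some set of at most two variables raises $V$ by more than $[f]^2/T$, add it. This stops after fewer than $T$ steps.

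For the final $J$ and any $|S|\le2$, let $\tau'$ range over the assignments to $J\cup S$, with restriction $\tau$ to $J$. Then
$$F[fu^S]-\sum_\tau F[1_\tau]F[f\mid\tau]F[u^S\mid\tau]=\sum_{\tau'}F[1_{\tau'}]\big(F[f\mid\tau']-F[f\mid\tau]\big)u^S(\tau').$$
By Cauchy-Schwarz, the right side has absolute value at most $\sqrt{V(J\cup S)-V(J)}\le[f]/\sqrt T$. Multiply by $g_S$ and sum over $S$. ∎

An additive error could be amplified in later rounds, so we remove it after each round. As in [13], we repair a nearly feasible solution by mixing it with a strictly feasible one. Here the latter is the product distribution with the same marginals.

**Theorem 6.2.** *There is an absolute constant $C_0$ such that, if $0<\varepsilon\le\frac12$ and $\tilde{\mathbb E}$ is $k$-local with $k\ge(r/\varepsilon)^{C_0}$, then $\tilde{\mathbb E}[h((1-\varepsilon)u)]\ge0$ for every $h\in Q_r$.*

*Proof.* For an integer $T$ to be chosen, put
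$$\theta=\frac{\varepsilon}{4r},\qquad\beta_t=(r-t)\theta,\qquad\lambda_t=1-\varepsilon+\beta_t,\qquad k_t=r+t(m+2T+4).$$
Note that $\lambda_t+\beta_t\le1-\varepsilon/2$. We prove by induction on $t\le r$ that
$$\tilde{\mathbb E}[h(\lambda_tu+c)]\ge0\quad\text{for all }h\in Q_t,\text{ all }k_t\text{-local }\tilde{\mathbb E},\text{ and all }\|c\|_\infty\le\beta_t. \tag{6.1}$$
The substitution $u\mapsto\lambda_tu+c$ preserves nonnegativity and introduces no new variables. This proves the case $t=0$.

Let $h\in Q_{t+1}$, let $\tilde{\mathbb E}$ be $k_{t+1}$-local, and first take any $\|c\|_\infty\le\beta_t$. The functional $F[P]=\tilde{\mathbb E}[P(\lambda_tu+c)]$, defined on multilinear $P$, is also $k_{t+1}$-local.

Let $f\in Q_t$ and $|\rho|\le m+2T$. The multilinear polynomial of $1_\rho f$ is the product of $1_\rho$ and $f_\rho$, which have disjoint variables. Hence
$$F[f\mid\rho]=\tilde{\mathbb E}'[f_\rho(\lambda_tu+c)],$$
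where $\tilde{\mathbb E}'$ is $\tilde{\mathbb E}$ reweighted by the positive function $1_\rho(\lambda_tu+c)$. This functional is $k_t$-local, so $F[f\mid\rho]\ge0$ by induction.

For each term of (4.3), apply Lemma 6.1 to $F[\,\cdot\mid\sigma_a]$, $f_a$ and $g_a$. By the previous paragraph, every summand in the lemma is nonnegative. Thus $F[1_{\sigma_a}f_ag_a]\ge-[f_a][g_a]/\sqrt T$. Theorem 5.4 now gives
$$\tilde{\mathbb E}[h(\lambda_tu+c)]\ge-\eta\,\mathbb Eh\quad\text{for all }\|c\|_\infty\le\beta_t,\qquad\text{where }\eta=\frac{r^{O(1)}}{\sqrt T}. \tag{6.2}$$

Now suppose $\|c\|_\infty\le\beta_{t+1}$. Put $\mu_i=\tilde{\mathbb E}u_i$ and $b=\lambda_{t+1}\mu+c$. Since $h$ is quadratic, for every $\lambda$ we have
$$\tilde{\mathbb E}\big[h(b+\lambda(u-\mu))\big]=h(b)+\lambda^2\sum_{i<j}h_{ij}\big(\tilde{\mathbb E}[u_iu_j]-\mu_i\mu_j\big).$$
Compare $\lambda=\lambda_{t+1}$ with $\lambda=\lambda_t$. With $\nu=(\lambda_{t+1}/\lambda_t)^2\le1-\theta$, we get
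$$\tilde{\mathbb E}[h(\lambda_{t+1}u+c)]=(1-\nu)\,h(b)+\nu\,\tilde{\mathbb E}[h(\lambda_tu+c-\theta\mu)].$$
Here $\|b\|_\infty\le1-\varepsilon/2$ and $\|c-\theta\mu\|_\infty\le\beta_t$. By Lemma 5.5 and (6.2), the right side is at least
$$\Big(\frac{\theta\varepsilon^2}{12K}-\eta\Big)\mathbb Eh.$$
By Theorem 5.3, this is nonnegative for some $T=(r/\varepsilon)^{O(1)}$ independent of $t$. This proves (6.1), and the case $t=r$ is the theorem. ∎

**Theorem 6.3.** *There is an absolute constant $C$ such that for all $3\le s\le r$, $0<\varepsilon\le\frac12$ and $k\ge(r/\varepsilon)^C$,*
$$(1-\varepsilon)\,SA_{n,k}+\tfrac{\varepsilon}{2}\mathbf 1\ \subseteq\ N_*^r(M_{n,s}).$$

*Proof.* Let $x\in SA_{n,k}$ come from $\tilde{\mathbb E}$, and put $\lambda=\sqrt{1-\varepsilon}$, so that $\varepsilon/2\le1-\lambda\le\frac12$. The point in question has coordinates
$$(1-\varepsilon)x_{ij}+\tfrac\varepsilon2=\tilde{\mathbb E}\big[(1-\lambda^2u_iu_j)/2\big].$$
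By Observation 3.4 and Theorem 6.2, applied with $1-\lambda$ in place of $\varepsilon$, it satisfies every inequality valid for $N_*^r(M_{n,s})$. ∎

In particular, a linear program of size $n^{(r/\varepsilon)^{O(1)}}$ gives an upper bound on the maximum cut that is at most $1/(1-\varepsilon)$ times the $r$-round $LS_*$ bound. For this relaxation, that is an approximate answer to the question in [17, Section 7] about more efficient optimization over $LS_*$.

**Theorem 6.4.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for infinitely many $n$, some $n$-vertex graph has MAX-CUT integrality gap at least $2-\varepsilon$ after $\lfloor n^\gamma\rfloor$ rounds of $LS_*$ on $M_{n,s}$, for every $3\le s\le n^\gamma$.*

*Proof.* We may assume $\varepsilon\le1$. Take $\gamma_0$ and the graphs from Theorem 3.1 for $\varepsilon/2$. Put $\gamma=\gamma_0/(2C)$ and $r=\lfloor n^\gamma\rfloor$. For large $n$ we have $(4r/\varepsilon)^C\le\lfloor n^{\gamma_0}\rfloor$. By Theorem 6.3 with $\varepsilon/4$, the gap is at least $(1-\varepsilon/4)(2-\varepsilon/2)\ge2-\varepsilon$. ∎

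The exponent in Theorem 6.4 cannot be made independent of $\varepsilon$. This follows by combining Theorem 3.2 with the local Gaussian rounding of [3].

**Observation 6.5.** *For every $\alpha\in(0,1)$ there is $\varepsilon>0$ such that, for large $n$, every $n$-vertex graph has gap less than $2-\varepsilon$ after $k=\lceil n^\alpha\rceil$ rounds of $LS_*$ on $M_{n,3}$.*

*Proof.* Let $x\in N_*^k(M_{n,3})$ be optimal. For any chosen coordinate, a point of $N_*(M)$ is a convex combination of points of $M$ that are integral in that coordinate [10]. Apply this successively to the pairs of a star spanning a given set of $k$ vertices. The triangle inequalities force the resulting points to be cuts on that set. So $x\in M_{n,k}$.

Hence every $k\times k$ principal submatrix of $(1-2x_{ij})$, taken with unit diagonal, is positive semidefinite. The signs of centered Gaussians with these covariances form consistent local distributions. They separate $i$ and $j$ with probability
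$$\tfrac1\pi\arccos(1-2x_{ij})\ge1-\sqrt{1-x_{ij}}.$$

Measure values as fractions of the number of edges, so that the maximum cut is at least $1/2$. If the gap is at least $2-\varepsilon$, then $x$ has value at least $1-\varepsilon/2$, and the maximum cut is at most $1/(2-\varepsilon)$. By concavity of the square root, the gap over $SA_{n,k}$ is then at least $(2-\varepsilon)(1-\sqrt{\varepsilon/2})$. For small $\varepsilon$ this contradicts Theorem 3.2. ∎

Finally, consider any Boolean MAX-2-CSP, written with a 0-1 variable for each $(1-u_i)/2$ and each $(1-u_iu_j)/2$.

**Corollary 6.6.** *Let $r\ge3$, $0<\varepsilon\le\frac12$ and $k\ge(r/\varepsilon)^{C_0}$. Suppose the initial polytope lies in the unit cube and is defined by inequalities that hold for all assignments and each involve at most $r$ of the $u_i$. Then the value after $r$ rounds of $LS_*$ is at least $(1-\varepsilon)^2$ times the optimum over $k$-local functionals.*

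*Proof.* The proof of Observation 3.4 applies unchanged. So by Theorem 6.2, the functional $P\mapsto\tilde{\mathbb E}[P((1-\varepsilon)u)]$ gives a feasible point. Each constraint contributes a nonnegative function $p$ of two variables to the objective, and $p((1-\varepsilon)u)\ge(1-\varepsilon)^2p(u)$ pointwise. ∎

## 7 Open Problems

The constant $C$ produced by our proof is large. Do $O_\varepsilon(r)$ rounds of $SA$ suffice in Theorem 6.3? Our argument uses degree two in several places, including the last step of Theorem 6.2, and we do not know whether the simulation extends to relaxations with a variable for every monomial of a fixed higher degree. It also does not cover the semidefinite system $LS_{+,*}$, since Theorem 5.3 fails once arbitrary squares are allowed.

## A Proof of Lemma 4.1

Choose the $B_j$ to maximize $a=\min_jw(B_j)$. Then
$$\text{there are no }N\text{ disjoint sets that all have weight greater than }a. \tag{A.1}$$
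Take a maximal disjoint family of $d$-subsets of weight greater than $a$. By (A.1) it has fewer than $N$ members. Put their elements into $J$ and delete them. Every remaining $d$-subset has weight at most $a$, so we may assume $a>0$.

We use the following fact. Suppose numbers in $[0,a]$ with total $w\ge8N^2a$ are independently given one of $N$ uniform colors. The total in a given color has mean $w/N$ and variance at most $aw/N$. By Chebyshev's inequality, it is at most $a$ with probability at most $4Na/w\le1/(2N)$.

For $d=1$, this fact, a union bound and (A.1) show that the remaining weight is less than $8N^2a$.

For $d=2$, view the remaining weights as a weighted graph. Suppose that $N$ vertices $v_1,\dots,v_N$ have weighted degree at least $9N^2a$. Each sends weight at least $8N^2a$ to vertices outside this list. Color those vertices at random. With positive probability, every $v_j$ sends weight greater than $a$ to color $j$, which contradicts (A.1). So there are fewer than $N$ such vertices. Add them to $J$ and delete them, so that $|J|\le3N$.

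All degrees are now below $9N^2a$. Let $w$ be the remaining weight, and color the remaining vertices at random. The weight inside a given color has mean $w/N^2$. Only intersecting edges are dependent, so its variance is at most $18N^2aw$. It is therefore at most $w/(2N^2)$ with probability at most $72N^6a/w$. If $w>72N^7a$, then some coloring gives every color weight greater than $w/(2N^2)>a$, again contradicting (A.1). Hence $w\le72N^7a$. ∎
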